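# A short convergence proof for the trust region affine scaling algorithm on nondegenerate convex and concave programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Monteiro and Wang on the trust region affine scaling algorithm for linearly constrained convex or concave programs. The theorem states that all accumulation points satisfy the first order optimality condition, provided that the feasible region is primal nondegenerate, the initial level set is bounded, and the model Hessians are bounded and semidefinite on the null space of the constraints. The proof rests on the eventual monotonicity of one explicit function. We also reprove their results for exact Hessians with constant null space: the objective values converge Q-linearly along the successful iterations, and accumulation points satisfy the second order necessary condition. In this setting the iterates converge R-linearly under a tie-breaking rule for the subproblems. The rule is automatic for concave or quadratic objectives. It is absent from the original statement, and an example shows that it cannot be omitted.

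*Keywords:* Affine scaling algorithm; Trust region method; Linearly constrained problem; Global convergence; Lyapunov function

## 1. Introduction

Affine scaling (AS) goes back to Dikin [4], whose convergence proof for primal nondegenerate linear programs is presented in Vanderbei and Lagarias [16]. Gonzaga and Carlos [5] extended this result to a first order AS method for convex objectives. Second order methods, which minimize a quadratic model over an ellipsoid inscribed in the feasible region, were analyzed by Sun [11,12], Bonnans and Pola [3] and Tseng [13], among others. More general first order schemes were studied by Tseng, Bomze and Schachinger [14] and by Bomze et al. [2]. Recent complexity results, such as those of Su et al. [10], add a barrier to the objective and concern approximate stationarity.

Monteiro and Wang [7] let a trust region rule choose the radius of the ellipsoid. Their main theorem [7, Theorem 3.14] concerns a convex or concave objective with a bounded level set on a nondegenerate polyhedron, and bounded semidefinite model Hessians. It asserts that every accumulation point satisfies the first order condition. Their proof has three stages.

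1. The complementarity products are shown to tend to zero. This uses a reduction to Moré's theory of unconstrained trust region methods [8], a modification of one of its convergence theorems, and an estimate for scaled projections near the boundary.
2. Complementarity is used to show that the dual estimates converge. This takes five lemmas, adapted from Ref. [5], on the location of the accumulation points.
3. A sign argument gives dual feasibility.

We know of no shorter proof of this theorem in the literature. The analyses of related methods in Refs. [2,14] also begin with complementarity.

In this paper we reverse the first two stages, and most of the work disappears. Take any accumulation point $\bar x$ and its dual estimate $\bar s$, not yet known to be complementary, and set

$$V(x)=\sum_{i=1}^n|\bar s_i|\,|x_i-\bar x_i|+16\,|f(x)-f(\bar x)|.$$

Where $V$ is small, the dual estimate is close to $\bar s$. The decrease of $f$ in a step then outweighs any increase of the sum, so $V$ stays small. Hence $V$ tends to zero along the whole sequence of iterates. Complementarity and dual feasibility follow in a few lines each. Apart from calculus and linear algebra, we need only the Karush–Kuhn–Tucker (KKT) conditions of the subproblem. We bypass, and do not reprove, the intermediate result [7, Theorem 3.11] that complementarity holds without convexity or nondegeneracy.

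The function $V$ and this order of argument are, to our knowledge, new. Several ingredients are not. Lemma 3.1 adapts an observation of Gonzaga and Carlos (see [7, Lemma A.3]), which is related to Mangasarian's theorem [6] that the gradient is constant on the solution set of a convex program. Trapping a sequence by bounding its steps by the decrease of the objective is a familiar device; see Absil, Mahony and Andrews [1]. The argument that the radii cannot tend to zero is standard [8], and the final sign argument is the classical one [16,7].

Section 2 states the algorithm and the basic estimates for a step. Section 3 proves the main theorem. Section 4 gives short proofs of the rate and second order results of Ref. [7] for exact Hessians with constant null space. There, convergence of the iterates requires a tie-breaking rule, and Appendix A shows that it can fail without one.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The matrices $X$, $X_k$ and $\bar X$ are $\operatorname{diag}(x)$, $\operatorname{diag}(x^k)$ and $\operatorname{diag}(\bar x)$. The notation $\xi_k=\mathcal O(\eta_k)$ means that $|\xi_k|\le C\eta_k$ with $C$ independent of $k$.

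## 2. The algorithm and preliminary results

This section recalls the setting of Ref. [7] and proves one proposition on the subproblem. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal P\equiv\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $A\in\mathbb R^{m\times n}$. Assumptions 1–8 are numbered as in Ref. [7].

**Assumption 1.** *The matrix $A$ has rank $m$.*

**Assumption 2.** *The starting point $x^0\in\mathcal P$ is positive, and $\{x\in\mathcal P\mid f(x)\le f(x^0)\}$ is bounded.*

**Assumption 3.** *Either $f$ or $-f$ is convex.*

**Assumption 4** (primal nondegeneracy). *The matrix $AX^2A^T$ is nonsingular for all $x\in\mathcal P$.*

Assumptions 1 and 2 are always in force. The others are invoked where needed.

A point $\bar x\in\mathcal P$ satisfies the *first order condition* if there is a vector $\bar s$ such that

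$$\bar s\in\nabla f(\bar x)+\operatorname{Range}(A^T),\qquad \bar s\ge0,\qquad \bar X\bar s=0.\tag{2}$$

When $f$ is twice differentiable, $\bar x$ satisfies the *second order condition* if

$$d^T\nabla^2f(\bar x)d\ge0\quad\text{whenever } Ad=0 \text{ and } d_i=0 \text{ for all } i \text{ with } \bar x_i=0.\tag{3}$$

Fix $\sigma,\bar\beta\in(0,1)$. Given a positive $x^k\in\mathcal P$, a radius $\beta_k$ and a symmetric matrix $Q_k$, the step $d^k$ is any optimal solution of

$$\text{minimize } q_k(d)\equiv\nabla f(x^k)^Td+\tfrac12d^TQ_kd\quad\text{subject to } Ad=0,\ \ \|X_k^{-1}d\|\le\tilde\beta_k,\tag{4}$$

for some $\tilde\beta_k$ satisfying

$$(1-\sigma)\beta_k\le\tilde\beta_k\le\min\{\bar\beta,(1+\sigma)\beta_k\}.\tag{5}$$

The predicted reduction and the reduction ratio are

$$p_k\equiv-q_k(d^k),\qquad r_k\equiv\frac{f(x^k)-f(x^k+d^k)}{p_k}.\tag{6}$$

**Algorithm 1** [7]. Set $\beta_0=\bar\beta$. For $k=0,1,2,\dots$, choose $Q_k$, compute $d^k$ and $r_k$, and update as follows.

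- If $r_k\le1/4$, take $x^{k+1}=x^k$ and $\beta_{k+1}\in(\beta_k/8,\beta_k/2]$.
- If $1/4<r_k<3/4$, take $x^{k+1}=x^k+d^k$ and $\beta_{k+1}\in[\beta_k/2,\beta_k]$.
- If $r_k\ge3/4$, take $x^{k+1}=x^k+d^k$ and $\beta_{k+1}\in[\beta_k,\min\{2\beta_k,\bar\beta\}]$.

The iterations in $\mathcal S\equiv\{k\mid r_k>1/4\}$ are called *successful*.

If $p_k=0$, then $0$ is a local minimizer of $q_k$ on $\operatorname{Null}(A)$. In that case $x^k$ satisfies (2) with $\bar s=0$, it satisfies (3) if $Q_k=\nabla^2f(x^k)$, and the algorithm stops. As in Ref. [7], we therefore assume that $p_k>0$ for all $k$.

Since $|d_i^k|\le\bar\beta x_i^k$, the points $x^k$ and $x^k+d^k$ are positive and feasible. The values $f(x^k)$ do not increase, so by Assumption 2 all these points lie in a compact convex set $K\subseteq\mathcal P$. By (5),

$$\|d^k\|=\mathcal O(\beta_k).\tag{7}$$

Let $f^\infty\equiv\lim_k f(x^k)$ and $\Delta_k\equiv f(x^k)-f^\infty$. Then $\Delta_k\downarrow0$, every accumulation point has objective value $f^\infty$, and

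$$p_k\le4(\Delta_k-\Delta_{k+1})\le4\Delta_k,\qquad\forall k\in\mathcal S.\tag{8}$$

The constraints of (4) are convex, and $d=0$ is a Slater point. The KKT conditions therefore give $y^k\in\mathbb R^m$ and $\mu_k\ge0$ such that

$$s^k\equiv\nabla f(x^k)+Q_kd^k-A^Ty^k=-\mu_kX_k^{-2}d^k,\tag{9}$$

with $\mu_k=0$ unless $\|X_k^{-1}d^k\|=\tilde\beta_k$.

**Proposition 2.1.** *For every $k$:*

(a) $|\nabla f(x^k)^Td^k|\le2p_k$ *and* $|(d^k)^TQ_kd^k|\le2p_k$;

(b) $\sum_i|s_i^kd_i^k|=\tilde\beta_k\|X_ks^k\|\le2p_k$.

**Proof.** Put $\alpha=-\nabla f(x^k)^Td^k$ and $\omega=\mu_k\|X_k^{-1}d^k\|^2\ge0$. Since $q_k(d^k)\le q_k(-d^k)$, we have $\alpha\ge0$. By (9), both sides of the equality in (b) equal $\omega$. Taking the inner product of (9) with $d^k$, and then using (6), we get

$$(d^k)^TQ_kd^k=\alpha-\omega,\qquad 2p_k=\alpha+\omega.\tag{10}$$

All three inequalities follow. □

## 3. Global convergence

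In this section we prove the main theorem. The first subsection shows that $V(x^k)\to0$, and the second deduces the first order condition. The matrices $Q_k$ are subject to two assumptions.

**Assumption 5.** *For some $M>0$, we have $|d^TQ_kd|\le M\|d\|^2$ for all $k$ and all $d\in\operatorname{Null}(A)$.*

**Assumption 6.** *Each $Q_k$ is positive semidefinite or negative semidefinite on $\operatorname{Null}(A)$.*

In Ref. [7] the sign must be the same for all $k$. We do not need this.

### 3.1. A Lyapunov function

Under Assumption 4, the maps

$$R(x)\equiv I-A^T(AX^2A^T)^{-1}AX^2,\qquad s(x)\equiv R(x)\nabla f(x)$$

are continuous on $\mathcal P$. The vector $s(x)$ is the usual dual estimate. Directly from the formula,

$$v=R(x)w\iff v\in w+\operatorname{Range}(A^T)\ \text{ and }\ AX^2v=0.\tag{11}$$

For the rest of this section, fix an accumulation point $\bar x$ of $\{x^k\}$. Put $\bar s\equiv s(\bar x)$, $N\equiv\{i\mid\bar s_i\ne0\}$ and

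$$V(x)\equiv\sum_{i\in N}|\bar s_i|\,|x_i-\bar x_i|+16\,|f(x)-f(\bar x)|.$$

**Lemma 3.1.** *Under Assumptions 3 and 4, if $x\in\mathcal P$ and $V(x)=0$, then $s(x)=\bar s$.*

**Proof.** We have $f(x)=f(\bar x)$, and $x_i=\bar x_i$ for $i\in N$. Since $A(x-\bar x)=0$,

$$\nabla f(\bar x)^T(x-\bar x)=\bar s^T(x-\bar x)=0.$$

Thus $\phi(z)\equiv f(z)-\nabla f(\bar x)^Tz$ takes the same value at $x$ and $\bar x$. As $\phi$ is convex or concave and $\nabla\phi(\bar x)=0$, this value is a global extremum of $\phi$. Hence $\nabla\phi(x)=0$, that is, $\nabla f(x)=\nabla f(\bar x)$. Also $AX^2\bar s=A\bar X^2\bar s=0$. By (11), $\bar s=s(x)$. □

**Lemma 3.2.** *Under Assumptions 3–6, there is a $\delta>0$ such that*

$$V(x^k)\le\delta\ \text{ and }\ p_k\le\delta\quad\Longrightarrow\quad s_i^k/\bar s_i\ge1/2\ \text{ for all } i\in N.$$

**Proof.** For each $\varepsilon>0$, Lemma 3.1 shows that $V$ is positive on the compact set $\{x\in K\mid\|s(x)-\bar s\|\ge\varepsilon\}$. Hence $s(x^k)$ is as close to $\bar s$ as we wish once $V(x^k)$ is small enough. It remains to show that $\|s^k-s(x^k)\|=\mathcal O(\sqrt{p_k})$.

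Let $\Pi$ be the orthogonal projection onto $\operatorname{Null}(A)$, and let $B_k=\Pi Q_k\Pi$. By (9), $AX_k^2s^k=-\mu_kAd^k=0$. Since $Q_kd^k-B_kd^k\in\operatorname{Range}(A^T)$, relation (11) gives

$$s^k=s(x^k)+R(x^k)B_kd^k.$$

The matrix $B_k$ is symmetric and semidefinite, with $\|B_k\|\le M$. So Proposition 2.1(a) yields

$$\|B_kd^k\|^2\le M\,|(d^k)^TB_kd^k|\le2Mp_k.$$

As $R(\cdot)$ is bounded on $K$, the proof is complete. □

The next lemma is the key step.

**Lemma 3.3.** *Under Assumptions 3–6, $\lim_{k\to\infty}V(x^k)=0$.*

**Proof.** We claim that $V(x^k)\le\delta$ implies $V(x^{k+1})\le V(x^k)$. This is trivial for $k\notin\mathcal S$. For $k\in\mathcal S$, (8) gives $p_k\le4\Delta_k\le V(x^k)\le\delta$. Lemma 3.2, Proposition 2.1(b) and (8) then give

$$\sum_{i\in N}|\bar s_i|\,|d_i^k|\le2\sum_{i\in N}|s_i^kd_i^k|\le4p_k\le16(\Delta_k-\Delta_{k+1}),$$

and the claim follows from the triangle inequality.

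Since $\bar x$ is an accumulation point, a subsequence of $\{V(x^k)\}$ tends to $0$. By the claim, the whole sequence is eventually nonincreasing, so it tends to $0$. □

### 3.2. Convergence of Algorithm 1

We can now prove Theorem 3.14 of Ref. [7].

**Theorem 3.4.** *Under Assumptions 1–6, every accumulation point of the sequence $\{x^k\}$ generated by Algorithm 1 satisfies the first order condition (2). If $f$ is convex, every accumulation point solves (1).*

**Proof.** By (11), it suffices to show that $\bar x_i=0$ and $\bar s_i>0$ for each $i\in N$. Fix such an $i$. Lemma 3.3 shows that $x_i^k\to\bar x_i$ and that $V(x^k)\le\delta$ for all large $k$.

Suppose that $\bar x_i>0$. For each large $k$, either $p_k>\delta>\delta\beta_k$, or Lemma 3.2 applies. In the latter case, Proposition 2.1(b) and (5) give

$$2p_k\ge\tilde\beta_k\,x_i^k|s_i^k|\ge\tfrac14(1-\sigma)\,\bar x_i|\bar s_i|\,\beta_k.$$

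Hence $\beta_k=\mathcal O(p_k)$. By (8), $\beta_{k+1}\le2\beta_k=\mathcal O(\Delta_k)$ for $k\in\mathcal S$, while $\beta_{k+1}\le\beta_k/2$ for $k\notin\mathcal S$. Therefore $\limsup\beta_k\le\frac12\limsup\beta_k$, and so $\beta_k\to0$. Now (7), Assumption 5 and the uniform continuity of $\nabla f$ on $K$ imply

$$1-r_k=\frac{f(x^k+d^k)-f(x^k)-q_k(d^k)}{p_k}=\frac{o(\beta_k)}{p_k}\to0.$$

Thus $\beta_{k+1}\ge\beta_k>0$ for all large $k$, which contradicts $\beta_k\to0$. So $\bar x_i=0$.

Suppose next that $\bar s_i<0$. For all large $k\in\mathcal S$, (8) and Lemma 3.2 give $s_i^k<0$, and then (9) gives $d_i^k>0$. The positive sequence $\{x_i^k\}$ is thus eventually nondecreasing, which contradicts $x_i^k\to0$. So $\bar s_i>0$, and (2) holds.

Finally, if $f$ is convex, then $f(x)-f(\bar x)\ge\bar s^T(x-\bar x)=\bar s^Tx\ge0$ for all $x\in\mathcal P$. □

## 4. Additional results for Hessians with constant null space

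This section treats the remaining convergence results of Ref. [7], namely its Lemma 4.11 and Theorems 4.12 and 4.13. Nondegeneracy is needed only for the last assertion of Theorem 4.4.

**Assumption 7.** *The function $f$ is twice continuously differentiable, and $Q_k=\nabla^2f(x^k)$ for all $k$.*

**Assumption 8.** *The subspace $\mathcal N\equiv\operatorname{Null}(\nabla^2f(x))$ does not depend on $x\in\mathcal P$.*

Suppose that Assumptions 3, 7 and 8 hold. Then Assumptions 5 and 6 hold as well. Let $E$ be the orthogonal projection onto $\mathcal N^\perp$, so that $\nabla^2f(x)=E\nabla^2f(x)E$ on $\mathcal P$. A semidefinite quadratic form vanishes only on the null space of its matrix. By compactness, as in [7, Lemma 4.1], there is therefore a $\lambda\ge1$ such that

$$\lambda^{-1}\|Ev\|^2\le|v^T\nabla^2f(x)v|\le\lambda\|Ev\|^2,\qquad\forall x\in K,\ v\in\mathbb R^n.\tag{12}$$

Together with Proposition 2.1(a), this gives

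$$\|Ed^k\|^2\le2\lambda p_k.\tag{13}$$

**Lemma 4.1.** *Under Assumptions 3, 7 and 8, $\inf_k\tilde\beta_k>0$, and the number of consecutive unsuccessful iterations is bounded.*

**Proof.** By Taylor's theorem and (13), for some $z^k$ between $x^k$ and $x^k+d^k$,

$$|1-r_k|=\frac{|(Ed^k)^T[\nabla^2f(z^k)-\nabla^2f(x^k)]Ed^k|}{2p_k}\le\lambda\,\|\nabla^2f(z^k)-\nabla^2f(x^k)\|.$$

By (7) and uniform continuity, there is an $\varepsilon>0$ such that $\beta_k\le\varepsilon$ implies $r_k\ge3/4$, and hence $\beta_{k+1}\ge\beta_k$. Since $\beta_{k+1}\ge\beta_k/8$ always holds, $\beta_k\ge\min\{\beta_0,\varepsilon/8\}$ for all $k$. The first assertion follows from (5). The second holds because $\beta_k<1$ and each unsuccessful iteration at least halves the radius. □

As in Ref. [7], we obtain the rate by comparing $d^k$ with a step along the line to a point of value $f^\infty$. Allowing both directions on this line lets us treat convex and concave functions together.

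**Theorem 4.2.** *Under Assumptions 1–3, 7 and 8:*

(a) *there is a $\gamma\in(0,1)$ such that $\Delta_{k+1}\le(1-\gamma)\Delta_k$ for all $k\in\mathcal S$;*

(b) *every accumulation point of $\{x^k\}$ satisfies the second order condition (3).*

**Proof.** (a) By (8), it suffices to show that $\Delta_k=\mathcal O(p_k)$. If this fails, pass to a subsequence on which $\Delta_k/p_k\to\infty$ and $x^k\to\bar x$. Put $h^k=\bar x-x^k$. The $i$th component of $X_k^{-1}h^k$ equals $-1$ if $\bar x_i=0$ and tends to $0$ otherwise. So $X_k^{-1}h^k$ is bounded.

All Hessians of $f$ have the same sign. Taylor's theorem and (12) thus give $\theta_k\in[\lambda^{-2},\lambda^2]$ such that

$$-\Delta_k=\nabla f(x^k)^Th^k+\tfrac12\theta_k(h^k)^TQ_kh^k.$$

With $v^k=\theta_kh^k$, this reads $q_k(v^k)=-\theta_k\Delta_k$. By Lemma 4.1, there is a fixed $t\in(0,1]$ for which both $\pm tv^k$ are feasible in (4) along the subsequence. Choosing the better sign, we get

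$$-p_k\le-t\,|\nabla f(x^k)^Tv^k|+\tfrac12t^2(v^k)^TQ_kv^k\le t^2q_k(v^k)\le-t^2\lambda^{-2}\Delta_k.$$

This contradicts $\Delta_k/p_k\to\infty$.

(b) The set $\mathcal S$ is infinite, and the iterate changes only at successful iterations. So any accumulation point $\bar x$ is the limit of a subsequence with indices in $\mathcal S$. Along it, $p_k\to0$ by (8). Let $d$ be as in (3). Then $X_k^{-1}d$ is bounded along the subsequence, so both $\pm td$ are feasible in (4) for some fixed $t>0$. Hence

$$t^2d^T\nabla^2f(x^k)d=q_k(td)+q_k(-td)\ge-2p_k,$$

and (3) follows in the limit. □

We turn to the iterates. Since $(I-E)\nabla^2f=0$ on the convex set $\mathcal P$, the vector $c\equiv(I-E)\nabla f(x)$ does not depend on $x\in\mathcal P$. Define

$$W\equiv\{v\in\operatorname{Null}(A)\mid Ev=0,\ c^Tv=0\}.$$

For $v\in W$ we have $\nabla f(x^k)^Tv=0$ and $Q_kv=0$, so $q_k$ is constant on $d^k+W$. Subproblem (4) may therefore have many solutions, and we use the following rule to select one.

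**Assumption 9.** *Whenever $\mu_k=0$, the step $d^k$ minimizes $\|X_k^{-1}d\|$ over $d\in d^k+W$.*

This assumption does not appear in Ref. [7], but without it the iterates need not converge (see Appendix A). It places no restriction on the problem, since a solution of (4) of least scaled norm always satisfies it. It is automatic in each of the following cases.

- The subspace $W$ is $\{0\}$, as happens when the Hessian is definite.
- The function $f$ is concave. Here $\mu_k=0$ is impossible, since (10) would give $(d^k)^TQ_kd^k=2p_k>0$.
- The function $f$ is convex quadratic. Here $\mu_k=0$ would give $r_k=1$ and $\nabla f(x^{k+1})\in\operatorname{Range}(A^T)$, so that $p_{k+1}=0$ and the algorithm stops.

The next estimate is due to Sun [11] in the quadratic case. In Ref. [7] it is derived from a bound on weighted least squares solutions that goes back to Tseng and Luo [15]. We argue directly with sign patterns, in the spirit of Stewart [9].

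**Lemma 4.3.** *Under Assumptions 3 and 7–9, $\|d^k\|=\mathcal O(\sqrt{p_k})$.*

**Proof.** First,

$$v^TX_k^{-2}d^k=0,\qquad\forall v\in W.\tag{14}$$

If $\mu_k>0$, this follows by taking the inner product of (9) with $v$. If $\mu_k=0$, it follows from Assumption 9.

Let $\mathcal C_k$ be the set of vectors $Dd^k\in\operatorname{Null}(A)$ with $D$ diagonal and nonnegative. This closed cone contains $d^k$ and depends only on the signs of the components of $d^k$. If $v=Dd^k\in W$, then (14) reads $\sum_iD_{ii}(d_i^k/x_i^k)^2=0$, which forces $v=0$.

There are finitely many sign patterns, so $\bigcup_k\mathcal C_k$ is a closed cone that meets $W$ only at $0$. The function $\|Ev\|+|c^Tv|$ therefore has a positive minimum over the unit vectors of this cone. Consequently,

$$\|d^k\|=\mathcal O\big(\|Ed^k\|+|c^Td^k|\big).$$

Now $c^Td^k=\nabla f(x^k)^Td^k-\nabla f(x^k)^TEd^k$. The lemma follows from Proposition 2.1(a), (13) and the boundedness of $\{\nabla f(x^k)\}$ and $\{p_k\}$. □

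**Theorem 4.4.** *Under Assumptions 1–3 and 7–9, the sequence $\{x^k\}$ converges R-linearly to a point $x^*$ satisfying (3), and*

$$\|x^k-x^*\|=\mathcal O\big((f(x^k)-f(x^*))^{1/2}\big).$$

*If Assumption 4 also holds, then $x^*$ satisfies (2), and it solves (1) when $f$ is convex.*

**Proof.** By Lemma 4.3, (8) and Theorem 4.2(a), there is a constant $C$ such that, for all $k$,

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\sum_{j\in\mathcal S,\ j\ge k}\sqrt{\Delta_j}\le C\sqrt{\Delta_k}\,\sum_{l\ge0}(1-\gamma)^{l/2}.$$

This proves convergence and the stated bound. The rate is R-linear by Theorem 4.2(a) and Lemma 4.1. The optimality assertions follow from Theorems 4.2(b) and 3.4. □

Note that under Assumptions 1–4, 7 and 8 alone, Theorems 3.4 and 4.2(b) already show that every accumulation point satisfies both (2) and (3).

## Appendix A

We show that Assumption 9 cannot be dropped from Theorem 4.4. Consider the problem

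$$\text{minimize } e^{x_1-1}-x_1\quad\text{subject to } x_2+x_3=2,\ \ x\ge0.$$

Take $x^0=(1.1,\,1.1,\,0.9)$, $\bar\beta=1/2$, $\tilde\beta_k=\beta_k$ and $Q_k=\nabla^2f(x^k)$. Assumptions 1–8 hold.

Suppose that $t\equiv x_1^k-1\in(0,0.1]$, $\{x_2^k,x_3^k\}=\{0.9,1.1\}$ and $\beta_k=1/2$, as is the case for $k=0$. Then $q_k(d)=(e^t-1)d_1+\frac12e^td_1^2$ is minimized over $\mathbb R^3$ by

$$d^k=\big(e^{-t}-1,\ \ x_3^k-x_2^k,\ \ x_2^k-x_3^k\big).$$

We have $Ad^k=0$, $-t<d_1^k<0$ and

$$\|X_k^{-1}d^k\|^2\le0.01+2(0.2/0.9)^2<1/4.$$

So $d^k$ solves (4), and $p_k>0$. The third derivative of $f$ in $x_1$ is positive and $d_1^k<0$. Hence $f(x^k+d^k)-f(x^k)<q_k(d^k)$, that is, $r_k>1$. The step is accepted, $\beta_{k+1}=1/2$, and our supposition holds for $k+1$.

The last two coordinates are thus exchanged at every iteration, and $\{x^k\}$ does not converge. The assertion that the iterates converge in [7, Theorems 4.12 and 4.13] must therefore be read with a selection rule such as Assumption 9. The rule is needed in the proof of [7, Lemma 4.7], which applies a bound for positive diagonal weights to the weight $\sqrt{\mu_k}\,X_k^{-1}$. That weight vanishes when $\mu_k=0$. The main theorem of Ref. [7] is unaffected.

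## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* 16 (2005) 531–547.

[2] I.M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, Hessian barrier algorithms for linearly constrained optimization problems, *SIAM Journal on Optimization* 29 (2019) 2100–2127.

[3] J.F. Bonnans and C. Pola, A trust region interior point algorithm for linearly constrained optimization, *SIAM Journal on Optimization* 7 (1997) 717–731.

[4] I.I. Dikin, Iterative solution of problems of linear and quadratic programming, *Soviet Mathematics Doklady* 8 (1967) 674–675.

[5] C.C. Gonzaga and L.A. Carlos, A primal affine-scaling algorithm for linearly constrained convex programs, Technical Report ES-238/90, COPPE, Federal University of Rio de Janeiro, 1990; revised 2002.

[6] O.L. Mangasarian, A simple characterization of solution sets of convex programs, *Operations Research Letters* 7 (1988) 21–26.

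[7] R.D.C. Monteiro and Y. Wang, Trust region affine scaling algorithms for linearly constrained convex and concave programs, *Mathematical Programming* 80 (1998) 283–313.

[8] J.J. Moré, Recent developments in algorithms and software for trust region methods, in: A. Bachem, M. Grötschel and B. Korte, eds., *Mathematical Programming: The State of the Art* (Springer, Berlin, 1983).

[9] G.W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra and its Applications* 112 (1989) 189–193.

[10] Y. Su, C. Zhang, P. Huang, T. Li and Y. Ye, Scalable first-order interior point trust region algorithms for linearly constrained optimization, arXiv:2604.24488, 2026.

[11] J. Sun, A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions, *Mathematical Programming* 60 (1993) 69–79.

[12] J. Sun, A convergence analysis for a convex version of Dikin's algorithm, *Annals of Operations Research* 62 (1996) 357–374.

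[13] P. Tseng, Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization, *Journal of Global Optimization* 30 (2004) 285–300.

[14] P. Tseng, I.M. Bomze and W. Schachinger, A first-order interior-point method for linearly constrained smooth optimization, *Mathematical Programming* 127 (2011) 399–424.

[15] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, *Mathematical Programming* 56 (1992) 301–319.

[16] R.J. Vanderbei and J.C. Lagarias, I.I. Dikin's convergence result for the affine-scaling algorithm, *Contemporary Mathematics* 114 (1990) 109–119.
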